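# Stable ResNets of Fixed Width Learn at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU ResNet whose blocks are scaled by $L^{-1/2}$ stays expressive as its depth $L$ grows. Hayou et al. (2021) proved this at infinite width, where the network is a Gaussian process. We show that much more is true at any fixed width $w\ge d+6$, where $d$ is the input dimension. With independent Gaussian weights, the infinitely deep network computes any given circuit with probability at least $2^{-S}e^{-Ck^8}$, where $k$ counts the wires and $S$ the truth-table bits. The factor $2^{-S}$ is optimal. As a result, Bayesian regression with this one prior attains the minimax rate, with no logarithmic loss, on all Hölder classes and their compositions at once. It also learns from polylogarithmically many samples functions that defeat any Gaussian process.

## 1 INTRODUCTION

Infinitely wide random networks are Gaussian Processes (GPs) (Neal, 1996), and for most architectures these GPs degenerate with depth. Hayou et al. (2021) showed that scaling the residual blocks prevents this. The GP of their Stable ResNet remains *expressive* at infinite depth: it gives positive probability to every $L^2$ ball.

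Positive probability does not say how many samples are needed to learn a function, nor whether depth helps. At infinite width the possible benefit is limited, since no GP learns compositional functions at the optimal rate (Giordano et al., 2022). At finite width, the infinite-depth limit is a non-Gaussian diffusion (Peluchetti and Favaro, 2020; Hayou, 2023). To our knowledge, no learning rate was known for it.

We prove that this diffusion, at a fixed width and with fixed variances, acts as an Occam prior over circuits (Theorem 1). We deduce an oracle inequality for the posterior (Theorem 2), exact adaptive rates (Corollary 2), and an exponential separation from the infinite-width limit (Proposition 1).

The closest earlier results are posterior rates for networks with spike-and-slab weights (Polson and Ročková, 2018), heavy-tailed weights (Castillo and Egels, 2025) or Gaussian weights (Kong and Kim, 2025), and for deep GPs (Finocchio and Schmidt-Hieber, 2023). They lose logarithmic factors, and their architectures either depend on the sample size or carry a hyperprior. Our prior needs neither. The idea that networks favour functions with short descriptions appears in Valle-Pérez et al. (2019). Related theorems are known for quantized weights and narrow teachers (Buzaglo et al., 2024) and for a norm on ResNets (Jacot, 2025).

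We borrow the stack encoding of Siegelmann and Sontag (1995), the repeated folding of Telgarsky (2016), the residual coding of Kolmogorov and Tikhomirov (1959), and the PAC-Bayes argument of Zhang (2006). The new step is to make a network compute precisely while every neuron receives noise of order one.

## 2 RESNET

### 2.1 Setup and Notations

Fix $d\ge1$, a width $w\ge d+6$ and $\sigma_w,\sigma_b>0$. With $\phi$ the ReLU and $x\in[0,1]^d$, the Stable ResNet with uniform scaling and a linear readout is
$$y_0=W_0x+B_0,\qquad y_l=y_{l-1}+L^{-1/2}\big(W_l\phi(y_{l-1})+B_l\big),\qquad f_L(x)=v\cdot y_L .$$
All entries are independent centred Gaussians. Their variances are $\sigma_w^2/d$ for $W_0$, $\sigma_w^2/w$ for the other $W_l$, $\sigma_b^2$ for the biases and $1/w$ for $v$.

This is the Euler scheme of
$$dY_t=\sigma_ww^{-1/2}\,dW_t\,\phi(Y_t)+\sigma_b\,dB_t,\qquad Y_0=y_0,\qquad f(x)=v\cdot Y_1(x),\tag{1}$$
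where $W$ and $B$ are matrix and vector Brownian motions shared by all inputs. The coefficients are Lipschitz, so $f$ has a continuous version and
$$\sup_x\mathbb E|f_L(x)-f(x)|^2\le C/L\tag{2}$$
(Kunita, 1990; Kloeden and Platen, 1992). We write $\Pi_L$ for the law of $f_L$ and $\Pi=\Pi_\infty$ for the law of $f$. Unless stated otherwise, constants depend only on $d,w,\sigma_w,\sigma_b$, and $|\cdot|$ is the maximum norm.

### 2.2 Circuits

**Definition 1 (Circuit).** A circuit $\Gamma$ of precision $\ell$ reads the $\ell+1$ binary digits of each coordinate of a grid point $a\in\{0,2^{-\ell},\dots,1\}^d$. Each gate is an arbitrary Boolean function of $r\ge1$ input digits or earlier gates. Designated output bits $o_1,o_2,\dots$ define $\Gamma(a)=-1+2\sum_io_i2^{-i}$.

The *table length* $S$ is the sum of $2^r$ over all gates. The circuit has *size at most $k$* if the number of input digits, the number of outputs and the total fan-in add up to at most $k$.

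A continuous function cannot read digits exactly at cell boundaries, so we remove thin slabs. For a shift $\theta\in[0,1)$, let
$$[x]_\theta=2^{-\ell}\lfloor2^\ell x+\theta\rfloor,\qquad \mathcal X_\theta=\{x:\ \mathrm{frac}(2^\ell x_i+\theta)\le1-2^{-k}\ \text{for all }i\}.$$

## 3 EXPRESSIVITY AT FINITE WIDTH

**Theorem 1 (Probability of a circuit).** *For every circuit $\Gamma$ of size at most $k$ and table length $S$, and every $\theta\in[0,1)$,*
$$\Pi\Big(\sup_{x\in\mathcal X_\theta}\big|f(x)-\Gamma([x]_\theta)\big|\le2^{-k}\Big)\ \ge\ 2^{-S}e^{-Ck^8}.$$

The dependence on $S$ is sharp. Take $\theta=0$ and one gate reading the first $r$ fractional digits of $x_1$, so that $k=O(r)$ and $S=2^r$. The $2^S$ possible gates give disjoint events, and one of them has probability at most $2^{-S}$.

The proof also gives the finite-width form of the expressivity result of Hayou et al. (2021), in the uniform norm.

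**Corollary 1 (Expressivity).** *For every continuous $f_0$ on $[0,1]^d$ and $\varepsilon>0$, we have $\Pi(\|f-f_0\|_\infty\le\varepsilon)>0$.*

The proof, in Appendices A1–A3, rests on three facts.

- A negative neuron emits no noise, so it can serve as memory.
- The log-probability of multiplying a neuron by a large factor $R$ is only polylogarithmic in $R$. Noise can therefore be made negligible by separating scales.
- When one neuron sweeps through the kink of the ReLU, the noise it writes into memory contains an almost fair random bit for each of its possible values. These bits form a random truth table.

## 4 A PAC-BAYES RESULT

We observe $n$ independent pairs $(x_i,\,f_0(x_i)+\xi_i)$. Here $x_i\sim\nu$ for an arbitrary distribution $\nu$ on $[0,1]^d$, the noise $\xi_i\sim\mathcal N(0,\sigma_0^2)$ is independent of $x_i$, and $f_0$ is measurable with $|f_0|\le1$. Let $\bar f$ be $f$ clipped to $[-1,1]$. Fix any working noise level $\sigma>\sigma_0\ge0$. The posterior and its risk are
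$$\hat\Pi_L(df)\propto\exp\Big(-\sum_i\frac{(f_0(x_i)+\xi_i-\bar f(x_i))^2}{2\sigma^2}\Big)\Pi_L(df),\qquad \mathcal R_{n,L}(f_0)=\mathbb E\int\|\bar f-f_0\|_{L^2(\nu)}^2\,\hat\Pi_L(df).$$

**Definition 2 (Complexity).** For $\varepsilon\in(0,1)$, let $K(f_0,\varepsilon)$ be the least value of $S+k^8$ over $k\ge\log_2(d/\varepsilon^2)$ and circuits of size at most $k$ with the following property. For all $x$ outside a set of $\nu$-measure at most $\varepsilon^2$, we have $|\Gamma(a)-f_0(x)|\le\varepsilon$ at every grid point with $|a-x|\le2^{-\ell}$.

**Theorem 2 (Oracle inequality).** *There is a constant $C$, depending also on $\sigma$ and $\sigma_0$, such that for all $\nu,f_0,n,\varepsilon$,*
$$\mathcal R_{n,\infty}(f_0)\le C\Big(\varepsilon^2+\frac{K(f_0,\varepsilon)}n\Big).$$
*The same bound holds for $\mathcal R_{n,L}$ at every depth $L\ge e^{CK(f_0,\varepsilon)}$.*

In particular, any function with polynomial-size circuits of fan-in two is learned from polynomially many samples.

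Now consider the compositional classes of Schmidt-Hieber (2020). Let $f_0=F_q\circ\dots\circ F_0$, where $d_0=d$, the map $F_i$ sends $[0,1]^{d_i}$ to $[0,1]^{d_{i+1}}$ for $i<q$, and $F_q$ takes values in $[-1,1]$. Each component of $F_i$ depends on at most $r_i\ge1$ variables and has $\beta_i$-Hölder norm at most $H$. Put $\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1)$.

**Corollary 2 (Exact adaptive rates).** *For every such class there is a constant $C'$ such that, for all $f_0$ in the class, all $\nu$ and all $n$,*
$$\mathcal R_{n,\infty}(f_0)\le C'\max_i\ n^{-2\beta_i^*/(2\beta_i^*+r_i)}.$$
*For $\beta$-Hölder functions the rate is $n^{-2\beta/(2\beta+d)}$, for every $\beta>0$.*

These are the minimax rates for uniform $\nu$, $\sigma_0>0$ and large $H$, provided $r_i\le\min(d_0,\dots,d_{i-1})$ (Stone, 1982; Schmidt-Hieber, 2020, Theorem 3). The prior does not depend on $n$, the smoothness or the composition. Its width may be far smaller than the inner dimensions $d_i$.

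## 5 COMPARISON WITH INFINITE WIDTH

The next result applies to every kernel, including the covariance kernel and the Neural Tangent Kernel of Hayou et al. (2021). Its lower bound is the standard dimension argument.

**Proposition 1 (Separation).** *Let $\nu$ be uniform and $n\ge2$. For every centred GP prior, even one depending on $n$, there is a $\{\pm1\}$-valued $f_0$ for which the GP regression mean has expected squared $L^2(\nu)$ error at least $1/2$, while $\mathcal R_{n,\infty}(f_0)\le C(\log n)^8/n$.*

For this $f_0$, the proof and Theorem 2 show that the finite-width posterior reaches any fixed accuracy with $O(\log^8n)$ samples.

## 6 CONCLUSION

At fixed width, the Stable ResNet prior adapts to smoothness, composition and computational structure without tuning. Passing to infinite width loses this property.

The results concern the posterior. They do not give an efficient sampler or a guarantee for gradient descent. They use a clipped output and $\sigma>\sigma_0$. We have not optimized the exponent $8$, the dependence on the width, or the exponential depth in Theorem 2. The case of decreasing scalings remains open.

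# Appendix

## A0 Mathematical preliminaries

Rescaling space and time turns (1) into
$$dY=dW\,\phi(Y)+dB,\qquad t\in[0,T],\qquad T=\sigma_w^2/w.$$
The first layer and the readout remain nondegenerate Gaussians. We use a version of the flow that is continuous in time and in the starting point.

Let $\Lambda$ be a sufficiently large parameter, and set
$$\tau=1/\Lambda,\qquad R=e^\Lambda,\qquad U=R^{40}.$$
We cut time into *slots* of length $\tau$. In successive slots we prescribe events for the new Brownian increments, with parameters determined by the past. Lower bounds on their conditional probabilities then multiply.

An event is *cheap* if its conditional probability is at least $e^{-C\Lambda^3}$. "With high probability" (w.h.p.) means with probability tending to $1$ as $\Lambda\to\infty$, uniformly in the other parameters.

**Lemma A1 (Change of drift).** *Give the Brownian motions adapted drifts of size $O(\Lambda^2)$ during $O(1)$ slots. An event that then has probability at least $1/2$ is cheap for the original law.*

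*Proof.* Let $\tilde{\mathbb P}$ be the drifted law. Girsanov's theorem gives $\mathbb E(d\tilde{\mathbb P}/d\mathbb P)^2\le e^{C\Lambda^4\tau}$. By Cauchy–Schwarz, $\tilde{\mathbb P}(E)^2\le\mathbb P(E)e^{C\Lambda^3}$. ∎

**Lemma A2 (Monotone integrands).** *Let $\psi_t(\kappa)\in[0,H]$ be deterministic, continuous, and nondecreasing in the real parameter $\kappa$. Let $\omega$ be a Brownian motion. On a time interval of length at most $1$, for all $D>0$,*
$$\mathbb P\Big(\sup_{t,\kappa}\Big|\int_0^t\psi_s(\kappa)\,d\omega_s\Big|>HD\Big)\le Ce^{-D^2/C}.$$

*Proof.* Let $V(\kappa)=\int\psi_s(\kappa)^2ds\in[0,H^2]$. For $a,b\ge0$ we have $(a-b)^2\le|a^2-b^2|$. With monotonicity, this bounds the variance of an increment by $2H^2|t-t'|+2|V(\kappa)-V(\kappa')|$. The index set can therefore be covered by $C\epsilon^{-4}$ balls of radius $H\epsilon$. Apply Dudley's bound and the Borell–TIS inequality. ∎

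## A1 Moving a single neuron

Write $Y=(h,m)\in\mathbb R\times\mathbb R^p$, with $p=w-1$. We call neuron $0$ the *head* and the others the *memory*. While the memory is negative,
$$dh=\phi(h)\,d\beta+d\beta',\qquad dm^i=\phi(h)\,d\omega^i+dB^i,\tag{A1}$$
where $\beta=W^{00}$, $\beta'=B^0$ and $\omega^i=W^{i0}$.

We will solve (A1) and check afterwards that the memory stays negative for a whole box of starting points. On that event, (A1) agrees with the true flow on the box, by pathwise uniqueness at a countable dense set of points and continuity.

Let $h_t(\kappa)$ be the head started at $\kappa$, and let $\Delta_t(\kappa)\in\mathbb R^p$ be the resulting memory increment. The head depends only on $(\beta,\beta')$, so $\Delta$ is Gaussian given $(\beta,\beta')$. For two starting points,
$$h_t(\kappa')-h_t(\kappa)=(\kappa'-\kappa)\exp\Big(\int_0^ta\,d\beta-\tfrac12\int_0^ta^2ds\Big),\tag{A2}$$
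where $a\in[0,1]$ is the difference quotient of $\phi$ between the two paths. Hence the flow preserves order. If the lower path stays positive, the exponential equals $g_t:=e^{\beta_t-t/2}$.

**Lemma A3 (Three moves).** *Let $\kappa$ range over $I=[\kappa^-,\kappa^+]$, of length $|I|$, and write $G_+=\max(1,G)$. Each of the following outcomes holds on a cheap event lasting one slot.*

***Rescale.*** *Let $\kappa^-\in[\frac12,4U]$, $V\in\{1,U\}$, $G=V/\kappa^-$ and $|I|G_+\le R^2$. Then:*

- *$h(\kappa^-)$ stays positive and ends in $[\frac34V,\frac54V]$, and $g_\tau\in[G/2,2G]$;*
- *$\Delta_\tau(\kappa)-\Delta_\tau(\kappa^-)=(\kappa-\kappa^-)Z$ for a vector with $|Z|\le G_+$;*
- *$\sup_{t,\kappa}|\Delta_t(\kappa)|\le U/4$.*

***Zoom at $\kappa_0$.*** *Let $\kappa_0\in I\cap[\frac12,2]$, $G\in[U^{-4},U^4]$, $(\kappa^+-\kappa_0)G_+\le R^3$, and $\zeta\in\mathbb R^p$ with $|\zeta|\le2G_+$. Then:*

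- *$h(\kappa_0)$ stays in $[\frac14,3]$ and ends in $[\frac34,\frac54]$, and $g_\tau\in[G/2,2G]$;*
- *$h_\tau(\kappa^-)\ge\min(\kappa^-,0)-C\Lambda$;*
- *$\Delta_\tau(\kappa)-\Delta_\tau(\kappa_0)=\zeta\,\phi(\kappa-\kappa_0)$, up to an error of $1/U$ if $\kappa\ge\kappa_0$ and $\Lambda^2$ otherwise;*
- *$\sup_{t,\kappa}|\Delta_t(\kappa)|\le R^5$.*

***Push.*** *Let $I\subset[-C_0\Lambda,2]$ for a constant $C_0$, let $\kappa_0$ be an endpoint of $I$, and let $V=\pm1$. Then $h(\kappa_0)$ stays within $\frac14$ of the straight path from $\kappa_0$ to $V$, the image of $I$ always has length at most $2|I|$, and $\sup|\Delta|\le\Lambda^2$.*

*Proof.* For the first two moves, give $\beta$ the drift $\mu=\Lambda\log G=O(\Lambda^2)$. Then w.h.p. $g_t/e^{\mu t}\in[\frac12,2]$ throughout the slot.

*Rescale.* Let $\rho_t=\kappa^-e^{\mu t}\in[\frac12,4U]$. Until it leaves $[\frac34,\frac54]$, the ratio $h_t(\kappa^-)/\rho_t$ is a martingale with quadratic variation at most $6\tau$. So w.h.p. it never leaves. The integrals $\int h(\kappa^-)\,d\omega^i$ and $Z^i=\int g\,d\omega^i$ then have quadratic variations at most $25U^2\tau$ and $4G_+^2\tau$. Doob's inequality and Lemma A1 conclude.

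*Zoom.* Also give $\beta'$ the drift $-\mu h_t(\kappa_0)+\Lambda(1-\kappa_0)$, switched off if $h(\kappa_0)$ leaves $[\frac14,3]$. Until then, $h(\kappa_0)$ is the straight path from $\kappa_0$ to $1$ plus a martingale with quadratic variation at most $10\tau$. The first claim thus holds w.h.p.

W.h.p. we also have $\sup|\beta'|\le C\Lambda$. A negative head moves only through $\beta'$, which gives the second claim. By Lemma A1, these statements about $(\beta,\beta')$ hold on a cheap event.

Fix $(\beta,\beta')$ in that event. The $Z^i=\int_0^\tau g\,d\omega^i$ are independent centred Gaussians with variance between $G_+^2/(C\Lambda^2)$ and $4G_+^2$. Therefore
$$\mathbb P(|Z-\zeta|\le U^{-2})\ge e^{-C\Lambda^2}.$$
On this event the third claim holds for $\kappa\ge\kappa_0$, because there $\Delta_\tau(\kappa)-\Delta_\tau(\kappa_0)=(\kappa-\kappa_0)Z$.

We have $\phi(h)\le3$ for $\kappa\le\kappa_0$, and $\phi(h)\le3R^3$ for all $\kappa$. By Lemma A2, the remaining bounds fail with probability at most $Ce^{-\Lambda^4/C}$. This is negligible next to $e^{-C\Lambda^2}$.

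*Push.* Give $\beta'$ the drift $\Lambda(V-\kappa_0)$ and leave $\beta$ unchanged. W.h.p. the path $h(\kappa_0)$ follows the straight path as above, and (A2) bounds the length of the image. Then $\phi(h)\le C\Lambda$, so Lemma A2 bounds $\Delta$. Apply Lemma A1. ∎

## A2 The network as a register machine

Fix a set of inputs $\mathcal X\subset[0,1]^d$.

**Definition A1.** At a given time, the network *holds* $z:\mathcal X\to\mathbb R^p$ if there is a base point $(\bar h,\bar m)\in[U/2,2U]\times[-5U,-U]^p$, determined by the past, such that for all $x\in\mathcal X$,
$$|h(x)-\bar h|\le1/U,\qquad m(x)=\bar m+z(x).$$
The coordinates of $z$ are the *registers*.

**Lemma A4 (Start).** *On a cheap event for the first layer and the first slot, the network holds $(x,0,\dots,0)$ up to an error of $1/R$.*

*Proof.* Ask that $W_0$ be entrywise within $U^{-3}$ of the matrix that sends $x_i$ to memory neuron $i$. Ask also that the first-layer bias lie in $[\frac34,\frac54]$ for the head and in $[-7,-6]$ for the memory. This has probability at least $e^{-C\Lambda}$. The head values then lie in an interval with $|I|\le2dU^{-3}$.

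Use the drift of Rescale with $V=U$, and also give each $\omega^i$ the drift $-3\mu$. Along the lowest head path, $m^i+3h$ has no drift. Its increment has the form $\int\rho\,dN$, where $N$ is a martingale with quadratic variation $O(\tau)$. Since $\rho$ increases, integration by parts bounds this increment by $2\rho_t\sup|N|$, which is at most $\rho_t/4$ w.h.p.

Initially $m^i+3h\in[-6,-1]$, and $h_t/\rho_t$ stays in $[\frac34,\frac54]$. So the memory stays below $-1$ and ends in $[-4U-6,-2U]$. Starting the head elsewhere in $I$ changes the head and the memory increment by at most $C\Lambda U|I|\le1/U$. Lemma A1 concludes. ∎

To read a register we must carry its neuron across the kink and back. At scale $U$, this acts almost linearly on the register.

**Lemma A5 (Load).** *Suppose the network holds $z$ with $|z|\le R$, and fix $j$. On a cheap event lasting three slots, the state becomes*
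$$h(x)=h^*+\alpha u(x),\qquad |m(x)-m^*-z(x)-c_0u(x)|\le R^{-3},\qquad |u(x)-z_j(x)|\le R^{-3}.$$
*Here $h^*/U\in[\frac54,\frac{13}4]$, $m^*/U\in[-\frac{13}4,-\frac{11}4]^p$, $\alpha\in[\frac12,2]$ and $|c_0|\le C$, and none of these depends on $x$.*

*Proof.* Divide the state by $U$, so that $dY=dW\phi(Y)+U^{-1}dB$. Let $y$ be the rescaled base point. Let $y^*$ have coordinate $0$ equal to $y^0$, coordinate $j$ equal to $1$, and all others equal to $-3$. Give $W$ the drift $\Lambda M$, where in the three slots $M$ is
$$\frac{(y^*-y)e_0^\top}{y^0},\qquad e_0e_j^\top,\qquad-\frac{4e_je_0^\top}{y^0+1}.$$
We work under this drifted law. Note that $\int\Lambda|M|\,dt\le C$.

*The base path.* Let $J^\circ$ solve $\dot J^\circ=\Lambda MJ^\circ$ with $J^\circ_0=\mathrm{Id}$. Along $J^\circ_ty$, the head is at least $\frac12$, neuron $j$ equals $1$ in the second slot, and the other neurons are at most $-1$. This path ends at $(y^0+1,-3,\dots,-3)$. The $(0,j)$ entry of $J^\circ_{3\tau}$ is $1$.

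Let $\bar Y$ be the solution started at $y$. Put $D_t=\mathrm{diag}(\mathbf 1\{\bar Y_t^i>0\})$, and let $dJ=dW\,DJ$ with $J_0=\mathrm{Id}$. Let $t_*$ be the first time at which $|\bar Y_t-J_t^\circ y|=\frac14$, capped at $3\tau$.

Before $t_*$ we have $M\phi(\bar Y)=M\bar Y$ and $MD=M$. By Doob's and Gronwall's inequalities, the suprema of $|\bar Y-J^\circ y|$ and $|J-J^\circ|$ up to $t_*$ are $O(\sqrt\tau)$ in $L^2$. So w.h.p.
$$t_*=3\tau,\qquad |J_{3\tau}|\le C,\qquad \alpha:=J_{3\tau}^{0j}\in[\tfrac12,2].$$
Moreover $Je_i=e_i$ exactly for $i\notin\{0,j\}$, since $De_i=0$.

*Linearization.* Put $a=R/U$. For $|\xi|\le a$, let $Y^\xi$ start at $y+\xi$, and set
$$E(\xi)=Y^\xi-\bar Y-J\xi,\qquad\delta=\sup_{t\le t_*}|Y_t^\xi-\bar Y_t|.$$
Fix $q>2w$, and write $\|\cdot\|_q$ for the $L^q$ norm. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give $\|\delta\|_{2q}\le Ca$ and $\|E_{t_*}(\xi)-E_{t_*}(\xi')\|_q\le C|\xi-\xi'|$.

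We have $dE=dW(DE+r)$, where $|r^i|\le\delta\,\mathbf 1\{|\bar Y^i|\le\delta\}$. Apply the Itô–Tanaka formula to a function of $\bar Y^i$ whose second derivative is $\mathbf 1_{[-\sqrt a,\sqrt a]}$ and whose first derivative is bounded by $\sqrt a$. Before $t_*$ the head is at least $\frac14$, so $d\langle\bar Y^i\rangle\ge dt/16$. This gives
$$\Big\|\int_0^{t_*}\mathbf 1\{|\bar Y^i|\le\sqrt a\}\,dt\Big\|_q\le C\sqrt a .$$
Split according to whether $\delta\le\sqrt a$, and use $\delta\,\mathbf 1\{\delta>\sqrt a\}\le\delta^2/\sqrt a$. We obtain $\|(\int_0^{t_*}|r|^2dt)^{1/2}\|_q\le Ca^{5/4}$. By BDG and Gronwall again, $\|E_{t_*}(\xi)\|_q\le C\Lambda a^{5/4}$.

The geometric mean of the two bounds on $E$ gives
$$\|E_{t_*}(\xi)-E_{t_*}(\xi')\|_q\le C\Lambda a^{5/8}|\xi-\xi'|^{1/2}.$$
Since $E(0)=0$ and $q>2w$, Kolmogorov's continuity criterion and Markov's inequality show that w.h.p. $\sup_\xi|E_{t_*}(\xi)|\le\Lambda^2a^{9/8}$. In the original units, this error is $\Lambda^2R^{9/8}U^{-1/8}\le R^{-7/2}$.

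Take $(h^*,m^*)=U\bar Y_{3\tau}$ and $u=(h-h^*)/\alpha$, and let $c_0$ be the memory part of $J_{3\tau}e_j-e_j$. The claims follow, and Lemma A1 shows that the event is cheap. ∎

**Proposition A1 (Three operations).** *Suppose the network holds $z$ with $|z|\le R$. In each case below, there is an event lasting eleven slots after which it holds a function $z'$ as stated.*

*(a) For $c,c'\in\mathbb R^p$ with $|c|,|c'|\le R$, we have $|z'-(z+cz_j+c')|\le1/R$. The event is cheap.*

*(b) For $|c|\le2$, we have $|z'-(z+c\,\phi(z_j))|\le\Lambda^3$. The event is cheap.*

*(c) Let $b_0,\dots,b_{s-1}\in\{0,1\}$ and $A=\max(s,\Lambda)$, with $A^{13}\le R$. Let $P\in[A^7,2A^7]$ be a power of two, and let $i\neq j$. Suppose that $|z_i(x)|\le A^{-13}$ and that $z_j(x)$ is within $A^{-13}$ of an integer $a(x)\in\{0,\dots,s-1\}$. Then $|z'-z|\le A^2$ and*
$$(2b_{a(x)}-1)\Big(\mathrm{dist}\big(Pz_i'(x),2\mathbb Z\big)-\tfrac12\Big)\ge\tfrac12A^{-2}.\tag{A3}$$
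*The event has probability at least $2^{-s}e^{-C\Lambda^3}$.*

*Proof.* Throughout, terms that do not depend on $x$ are absorbed into the base point. This includes $c'$.

**Step 1 (six slots).** Load register $j$, and index the head paths by $u\in[-2R,2R]$. Rescale with $V=1$. The head is now affine in $u$, with slope $\gamma_0\in[\frac1{16U},\frac4U]$. The registers equal $z+c_1u$ up to $R^{-3}$, with $|c_1|\le C$.

Put $\tilde c=c$ in case (a) and $\tilde c=0$ otherwise. Zoom at the lowest path with $G=R/\gamma_0$ and $\zeta=(\tilde c-c_1)/\gamma_0$. The slope becomes $\gamma_1\in[R/2,2R]$. Zoom there again with $G=1/(U\gamma_1)$ and $\zeta=0$.

The registers now equal $z+\tilde cz_j$ up to $2R^{-2}$. The head is affine in $u$, with values in $[\frac34,2]$ and slope $\gamma_2\in[\frac1{2U},\frac2U]$.

**Step 2 (three slots).**

*Case (a).* Zoom three times at the lowest path, with $G=1$ and $\zeta=0$.

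*Case (b).* Zoom at the path $u=0$, with $G=1/\gamma_2$ and $\zeta=c/\gamma_2$. This adds $c\,\phi(u)$ to the registers, up to $\Lambda^2$. Zoom at the same path with $G=1/U$ and $\zeta=0$. All head values now lie in $[-C\Lambda,2]$. Push the lowest one to $1$. The total error is $O(\Lambda^2)$.

*Case (c).* Restrict to $u\in[-1,s]$. Zoom at $u=-1$ with $G=1/(16s\gamma_2)$ and $\zeta=0$. The head then has slope in $[\frac1{32s},\frac1{8s}]$ and values in $[\frac34,\frac32]$. Push the highest path to $-1$, and then push the lowest path to $+1$.

We examine the two pushes together, writing $h_t(u)$ for $t\in[0,2\tau]$. Their drifts act only on $\beta'$ and are $O(\Lambda)$ here. Under the drifted law, w.h.p. the conclusions of Push about the head hold, so that $\phi(h)\le3$. The following two properties also hold w.h.p.

1. Let $\eta=2A^{-13}$. For each integer $a$, the gap between the paths $a-1$ and $a$ stays above $4A^{-3}$, and the gap between the paths $a\pm\eta$ stays below $A^{-12}/2$. Indeed, by (A2) a given gap changes by a factor exceeding $A$ with probability at most $2\exp(-(\log A-\tau)^2/4\tau)\le A^{-2}$. There are at most $2s$ gaps.

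2. For each $a\in\{0,\dots,s-1\}$, the path $h(a)$ lies in $[A^{-3},3A^{-3}]$ during a window of length $A^{-7}$. Indeed, it hits $2A^{-3}$ during the first push. Over the next $A^{-7}$ units of time, and until it exits, its drift contributes $O(A^{-6})$ and its quadratic variation is at most $2A^{-7}$. So it exits with probability at most $2e^{-A/C}$.

By Lemma A1, all this holds on a cheap event for $(\beta,\beta')$. Condition on such a pair, and consider the Gaussian process
$$X(u)=\int_0^{2\tau}\phi(h_t(u))\,d\omega_t^i .$$
During the window of $a$, every integer path $a'<a$ is negative, by property 1. The integrands of $X(0),\dots,X(a-1)$ therefore vanish on that window. Hence
$$\mathrm{Var}\big(X(a)\mid X(0),\dots,X(a-1)\big)\ge A^{-6}A^{-7},$$
and $PX(a)$ has conditional variance at least $A$. By its Fourier series, its conditional density modulo $2$ is at least
$$\tfrac12\Big(1-2\sum_{l\ge1}e^{-\pi^2l^2A/2}\Big)\ge\tfrac12(1-A^{-2}).$$
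So the event
$$(2b_a-1)\big(\mathrm{dist}(PX(a),2\mathbb Z)-\tfrac12\big)\ge A^{-2}$$
has conditional probability at least $\frac12(1-3A^{-2})$. All $s\le A$ of these events hold together with probability at least $2^{-s-1}$.

Now apply Lemma A2, with $D=A$, to $\phi(h(u))$ and to each family $\phi(h(u))-\phi(h(a-\eta))$, $|u-a|\le\eta$. Outside an event of probability $Cse^{-A^2/C}\le2^{-s-2}$, we obtain $\sup|\Delta|\le4A$, and $|X(u)-X(a)|\le A^{-11}$ whenever $|u-a|\le\eta$.

Since $|u(x)-a(x)|\le\eta$, register $i$ is within $3A^{-11}$ of $X(a(x))$, even after the errors of Step 3. As $3A^{-11}P\le\frac12A^{-2}$, this proves (A3).

**Step 3 (two slots).** In every case, the lowest head value is in $[\frac34,\frac54]$ and the head values span at most $C\Lambda$. Zoom at the lowest path with $G=U^{-3}$ and $\zeta=0$, then Rescale with $V=U$. The head becomes constant up to $1/U$, and the registers change by $O(1/U)$.

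After the Load, the memory is within $U/4+O(R)$ of $-3U$. It then moves by at most $U/2+O(R^5)$. It therefore stays negative, which justifies (A1), and the new base point lies in the range of Definition A1. ∎

## A3 Proof of Theorem 1 and Corollary 1

A *program* starts from $(x,0,\dots,0)$, applies a fixed list of instructions, and outputs one register. The instructions are:

- (I1) $z\leftarrow z+cz_j+c'$, with $|c|\le2$;
- (I2) $z\leftarrow z+c\,\phi(z_j)$, with $|c|\le2$;
- (I3) $z_j\leftarrow b_{z_j}$, for a table of $s$ bits. This is allowed when, for all $x\in\mathcal X$, we have $z_j\in\{0,\dots,s-1\}$ and a designated other register $z_i$ is zero.

Note that (I1) can double, halve, negate or erase a register. A *$k$-program* has at most $k^2$ instructions, of which at most $k$ are lookups (I3). All its values, constants and table lengths are bounded by $2^k$.

**Proposition A2 (Probability of a program).** *Let a $k$-program have output $F$ and tables of total length $S$. Then*
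$$\Pi\Big(\sup_{\mathcal X}|f-F|\le2^{-k}\Big)\ge2^{-S}e^{-Ck^8}.$$

*Proof.* Choose $\Lambda\in[C_1k^2,C_1k^2+11/T]$ with $T\Lambda\in1+11\mathbb N$, where $C_1$ is a large constant. Every lookup has $\log A\le k+\log\Lambda$. Hence
$$k^2+k\log A=o(\Lambda)\quad\text{as }C_1\to\infty,\text{ uniformly in }k.\tag{A4}$$
Start with Lemma A4. We execute each instruction by operations from Proposition A1, assuming for now that the registers are bounded by $R^{1/3}$ between instructions.

Instruction (I1) is operation (a). For (I2), multiply every register by $\sqrt R$ using (a), apply (b), and divide every register by $\sqrt R$. Both instructions use $O(1)$ operations and add an error of at most $R^{-1/3}$. Both are $3$-Lipschitz.

For (I3), suppose the current error is at most $A^{-14}$. Multiply all registers except $i$ and $j$ by $\sqrt R$, apply (c), undo the scaling, and erase register $j$. By (A3), the desired bit is
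$$\tfrac12+P\big(\mathrm{dist}(Pz_i,2\mathbb Z)-\tfrac12\big),\quad\text{clipped to }[0,1].$$
This takes $O(\log A)$ instructions (I1) and (I2), as follows.

- Form $v=|Pz_i|$ in register $i$ by doublings. Then $v\le2^q$ for some $q=O(\log A)$.
- Apply $v\leftarrow|v-2^l|$ for $l=q-1,\dots,1$. This preserves the distance to $2\mathbb Z$ and ends with $v\in[0,2]$, where that distance is $1-|v-1|$. Absolute values use $-|v|=v-2\phi(v)$.
- Apply the affine map above, write the clipped value $\phi(v)-\phi(v-1)$ to register $j$, and erase register $i$.

So (I3) uses $O(\log A)$ operations and adds an error of at most $A^CR^{-1/3}$.

Let $A$ now be the largest value over all lookups. By induction and (A4), the accumulated error never exceeds
$$(k^2+1)3^{k^2}A^CR^{-1/3}\le R^{-1/4}\le A^{-14},$$
and the registers stay below $R^{1/3}$. By (A4) again, the number of operations is $o(\Lambda)$, so they fit in the $T\Lambda$ slots. Fill the remaining slots with operation (a) for $c=c'=0$. This adds an error of $O(\Lambda/R)$.

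At time $T$, let $j$ be the output register and put $v^*=e_j-(\bar m^j/\bar h)e_0$. Then $|v^*|\le10$ and $|v^*\cdot Y_T(x)-z_j(x)|\le10/U$. The readout lies within $U^{-2}$ of $v^*$ with probability at least $e^{-C\Lambda}$. Since $|Y_T|\le CU$, this gives $|f-F|\le2^{-k}$ on $\mathcal X$.

We used $O(\Lambda)$ operations. Each contributes a factor $e^{-C\Lambda^3}$, and each table contributes a further $2^{-s}$. The total is at least $2^{-S}e^{-C\Lambda^4}$, and $\Lambda=O(k^2)$. ∎

**Proof of Theorem 1.** It suffices to compute $\Gamma([x]_\theta)$ on $\mathcal X_\theta$ by an $O(k)$-program whose tables are the gates of $\Gamma$. Besides the $d$ inputs, we use five registers: a stack, a copy of it, a bit, an index and a scratch register. Let $\mathrm{cl}(v)=\phi(v)-\phi(v-1)$.

The stack stores bits $\epsilon_1,\epsilon_2,\dots$ as $v=\sum_l\epsilon_l4^{-l}$. To add a bit $\epsilon$, set $v\leftarrow(v+\epsilon)/4$. The top bit is $\epsilon_1=\mathrm{cl}(8v-1)$, and $v\leftarrow4v-\epsilon_1$ removes it. Working on the copy, we can read any stored bit in $O(k)$ instructions.

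To digitize $x_i$, start from $v=x_i+\theta2^{-\ell}\in[0,2)$. Repeat the following $\ell+1$ times: compute $\epsilon=\mathrm{cl}(1+4^k(v-1))$, add $\epsilon$ to the stack, and set $v\leftarrow2(v-\epsilon)$. On $\mathcal X_\theta$, at every step, $v<1$ implies $1-v\ge2^{-k-\ell}\ge4^{-k}$. So each $\epsilon$ is the exact digit. Each digit takes $O(k)$ instructions.

For each gate in turn, read its inputs and assemble them into the index by doubling and adding. Apply (I3), add the result to the stack, and erase the index. Finally, read the output bits and combine them by halving and adding.

There are at most $k$ digits and reads, so the program has $O(k^2)$ instructions. It has at most $k$ lookups, and its values are bounded by $2^{O(k)}$. Proposition A2 concludes. ∎

**Proof of Corollary 1.** ReLU networks with one hidden layer are dense in $C([0,1]^d)$. Each one is a $k$-program without lookups for all large $k$: compute the neurons one at a time and add them to an accumulator. Apply Proposition A2 with $\mathcal X=[0,1]^d$. ∎

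## A4 Proofs of the statistical results

Here $\|\cdot\|$ is the norm of $L^2(\nu)$.

### A4.1 Proof of Theorem 2

Take a circuit attaining $K=K(f_0,\varepsilon)$. Averaging over $\theta$ gives a shift with $\nu(\mathcal X_\theta^c)\le d2^{-k}\le\varepsilon^2$. On the event of Theorem 1, we have $|\bar f-f_0|\le2\varepsilon$ outside a set of measure $2\varepsilon^2$. Hence $\|\bar f-f_0\|^2\le12\varepsilon^2$.

By (2), $\mathbb P(\|f_L-f\|>\varepsilon/2)\le C/(L\varepsilon^2)$. Also $\varepsilon^{-2}\le2^k\le e^K$. So for $L=\infty$, and for $L\ge e^{C'K}$ with $C'$ large enough,
$$\Pi_L(\mathcal B)\ge e^{-CK},\qquad\mathcal B=\{f:\|\bar f-f_0\|\le4\varepsilon\}.$$

Put $\delta_f=\bar f-f_0$ and
$$\mathcal L(f)=\frac1{2\sigma^2}\sum_i\big(\delta_f(x_i)^2-2\xi_i\delta_f(x_i)\big),$$
so that $\hat\Pi_L\propto e^{-\mathcal L}\Pi_L$. Let $\kappa=(\sigma^2-\sigma_0^2)/(2\sigma^4)>0$ and $c=(1-e^{-4\kappa})/4$. Since $\delta_f^2\le4$,
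$$\mathbb Ee^{-\mathcal L(f)}=\Big(\int e^{-\kappa\delta_f^2}d\nu\Big)^n\le e^{-cn\|\delta_f\|^2}.$$
Therefore $\mathbb E\int e^{cn\|\delta_f\|^2-\mathcal L(f)}\Pi_L(df)\le1$. The Donsker–Varadhan and Jensen inequalities give
$$cn\,\mathcal R_{n,L}(f_0)\le\mathbb E\Big[\int\mathcal L\,d\hat\Pi_L+\mathrm{KL}(\hat\Pi_L\|\Pi_L)\Big].$$
The posterior minimizes the bracket over all probability measures. Substituting $\Pi_L(\cdot\mid\mathcal B)$ bounds the right side by $8n\varepsilon^2/\sigma^2+CK$. ∎

### A4.2 Proof of Corollary 2

Constants may now depend on the class.

**Lemma A6 (Coding a Hölder function).** *Let $F$ lie in a $\beta$-Hölder ball on $[0,1]^r$. On the grid of precision $\ell$, it can be computed to accuracy $C2^{-J\beta}$ by a circuit of size $\mathrm{poly}(J,\ell)$ and table length $C2^{Jr}+\mathrm{poly}(J,\ell)$.*

*Proof.* We build functions $P_l$ that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-l}$. Start from $P_{-1}=0$.

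On a cube of level $l$, take a Taylor polynomial $Q$ with $|F-Q|\le C2^{-l\beta}$. Write $2^{\lfloor l\beta\rfloor}(Q-P_{l-1})$ in coordinates that map the cube onto $[0,1]^r$. Round its coefficients to integers to obtain $\tilde Q$, and set $P_l=P_{l-1}+2^{-\lfloor l\beta\rfloor}\tilde Q$.

The error $F-P_l$ comes only from this Taylor expansion and this rounding. So $|F-P_l|\le C2^{-l\beta}$, with $C$ independent of $l$. It follows that $2^{\lfloor l\beta\rfloor}(Q-P_{l-1})$ is uniformly bounded on the cube, and hence so are its coefficients. Thus $\tilde Q$ is described by $O(1)$ bits.

Level $l$ therefore needs $O(1)$ gates, each reading the $lr$ digits that name the cube. Summing over $l\le J$ gives table length $O(2^{Jr})$. Locating the cubes and evaluating $P_J$ is dyadic arithmetic, which takes $\mathrm{poly}(J,\ell)$ gates of fan-in two. ∎

Let $\pi_i=\prod_{j>i}\min(\beta_j,1)$. An error $\delta_i\le1$ in $F_i$ causes an error of $O(\delta_i^{\pi_i})$ in $f_0$. Apply Lemma A6 to each component of $F_i$, with $\delta_i$ a small multiple of $\varepsilon^{1/\pi_i}$. Clip each result to its range, and round inputs and results to $O(\log(2/\varepsilon))$ digits.

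The composed circuit has size polylogarithmic in $1/\varepsilon$, so
$$K(f_0,\varepsilon)\le C\varepsilon^{-\lambda},\qquad\lambda=\max_i r_i/\beta_i^*.$$
Theorem 2 with $\varepsilon=\frac12n^{-1/(2+\lambda)}$ gives the stated rate. ∎

### A4.3 Proof of Proposition 1

Let $q=\lceil\log_2(2n)\rceil$. The $2^q$ parities of the first $q$ fractional digits of the first coordinate are orthonormal in $L^2(\nu)$.

For a kernel $Q$, the regression mean lies in the span of the functions $Q(x_i,\cdot)$. This space has dimension at most $n$ and does not depend on $f_0$. By Bessel's inequality, the squared distance from a parity to this space averages at least $1-n2^{-q}\ge\frac12$. Taking expectations, some parity $f_0$ has expected error at least $\frac12$.

For this $f_0$, take precision $\ell=q+O(\log(2/\varepsilon))$, and discard the inputs whose first coordinate is within $2^{-\ell}$ of a multiple of $2^{-q}$. A chain of XOR gates then gives
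$$K(f_0,\varepsilon)\le C\big(q+\log(2/\varepsilon)\big)^8.$$
Apply Theorem 2 with $\varepsilon=n^{-1/2}$. ∎
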